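\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MOE}{H_{\min}}
\newcommand{\Def}{\operatorname{def}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Superadditivity of classical communication with one output qubit\\ and a classical register}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entangled inputs can raise the rate of classical communication over a quantum channel. Lovitz and Wu obtained deterministic examples with output dimension $195$. In the recent examples of Fang and of Cheng, Lovitz and Wu, the output is a five-level system together with a classical flag.

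We reduce the quantum part of the output to a single qubit. This is optimal, because channels with classical output are additive. For every $\varepsilon>0$ we construct a finite-dimensional channel $\Phi$, whose output is one qubit and a classical register, with
\[
\chi_{\max}(\Phi\otimes\Phi)\ge(\ln 8-\varepsilon)\,\chi_{\max}(\Phi),\qquad \chi_{\max}(\Phi)>0 .
\]
Since $\ln8>2$, the Holevo information is superadditive when $\varepsilon$ is small. The same channel then violates additivity of the minimum output entropy. With $m$ output qubits, $\ln 8$ is replaced by $(2m+1)\ln2$.

The construction is deterministic and is built from signed permutation matrices, and the proof needs no computer. The input and the classical register are very large and the absolute gap is very small, so the known bounds on total dimensions are not improved.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

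Two independent uses of a quantum channel can be less noisy on an entangled input than on every product input. The noise is measured by the minimum output entropy
\[
\MOE(\Phi):=\min_\rho H(\Phi(\rho)),\qquad H(\sigma):=-\Tr(\sigma\log\sigma),
\]
where logarithms are natural. The effect in question is the strict inequality $\MOE(\Phi\otimes\Phi)<2\MOE(\Phi)$.

Its operational counterpart concerns the Holevo information
\[
\chi_{\max}(\Phi):=\max_{\{p_i,\rho_i\}}\Big\{H\Big(\sum_ip_i\Phi(\rho_i)\Big)-\sum_ip_iH(\Phi(\rho_i))\Big\},
\]
which is the best rate of classical communication with product codewords. The classical capacity is $C(\Phi)=\sup_j\chi_{\max}(\Phi^{\otimes j})/j$ \cite{Holevo,SW}. Shor showed that the additivity conjectures for $\MOE$ and $\chi_{\max}$ are equivalent \cite{Shor04}, and Hastings refuted them with random channels \cite{Hastings}. Free probability later gave random counterexamples of output dimension $183$ \cite{BCN} and $182$ \cite{LLNW}.

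Our starting point is the main theorem of Lovitz and Wu \cite{LW}. They approximate an infinite-dimensional channel by channels generated by permutations and obtain counterexamples deterministically, in time polynomial in the size. Their quantitative instance has output dimension $195$. A related derandomization appears in \cite{ZZCW}. Subsequent papers gave unbounded gaps \cite{Wang}, closed formulas \cite{SG,CLW1,ZCW}, and an example on $50$ qubits \cite{WuCodes}.

The closest earlier results are those of Fang \cite{Fang} and of Cheng, Lovitz and Wu \cite{CLW2}. Their channels select one of six five-level subsystems of the input and deliver it together with a classical record of the choice. The total output dimension is $30$, but the receiver holds only five coherent levels. Both proofs use computer-verified certificates.

These examples raise the question of how much of the output has to be quantum. Say that a channel has \emph{quantum output dimension at most $d_Q$} if, in one fixed basis, all of its outputs are block diagonal with blocks of size at most $d_Q$. The output is then a $d_Q$-level system and a classical register. To our knowledge, $d_Q=5$ is the smallest value for which a violation has been reported.

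Two additivity theorems limit what is possible. If $d_Q=1$, the channel breaks entanglement and is additive with every partner \cite{Shor02}. If the output is one qubit and there is no classical register, the channel is again additive. This was shown for qubit inputs in \cite{WuNature} and for arbitrary inputs in \cite{QubitQudit}. We prove that one qubit and a classical register together suffice for a violation.

For a channel of total output dimension $d$, define its \emph{entropy deficit}
\[
\Def(\Phi):=\log d-\MOE(\Phi).
\]
Clearly $\chi_{\max}(\Phi)\le\Def(\Phi)$.

\begin{theorem}[Main result]\label{thm:main}
Let $m\ge1$ and $0<\varepsilon<1$. There is a finite-dimensional channel $\Phi$, whose output consists of $m$ qubits and a classical register, such that $\Def(\Phi)\ge\chi_{\max}(\Phi)>0$ and
\begin{equation}\label{eq:main}
\min\big\{\chi_{\max}(\Phi\otimes\Phi),\ \Def(\Phi\otimes\Phi)\big\}
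\ \ge\ \big((2m+1)\log2-\varepsilon\big)\,\Def(\Phi).
\end{equation}
For fixed $m$ and $\varepsilon$, one may take $\Phi$ to be any sufficiently late member of a sequence of channels built from signed permutation matrices. A deterministic algorithm computes each member in time polynomial in its input dimension.
\end{theorem}

Since $3\log2=2.079\ldots>2$, the case $m=1$ together with \cite{Shor02} gives the exact threshold.

\begin{corollary}\label{cor:main}
There is a channel $\Phi$ whose output is one qubit and a classical register, and for which
\[
\MOE(\Phi\otimes\Phi)<2\MOE(\Phi),\qquad
C(\Phi)\ge\tfrac12\chi_{\max}(\Phi\otimes\Phi)>1.039\,\chi_{\max}(\Phi).
\]
Hence the least quantum output dimension at which additivity fails is $2$, both for $\MOE$ and for $\chi_{\max}$.
\end{corollary}

\subsection{Construction of the channel}

We describe the case $m=1$. Three anticommuting self-adjoint unitaries form a representation of $M_2\oplus M_2$, so they single out one qubit and one classical bit of the input. We construct $n$ self-adjoint unitaries $x_f$ and a large family of anticommuting triples among them. The channel chooses a triple uniformly at random, and outputs its name together with the corresponding qubit and bit.

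The index $f$ runs over polynomials of bounded degree over a prime field $\mb F_p$, and
\[
x_f=\frac1{\sqrt p}\sum_{i\in\mb F_p}s_{(f,i)} .
\]
The summand $s_{(f,i)}$ is attached to the point $(i,f(i))$ of the graph of $f$. Summands attached to different points anticommute exactly. Distinct summands attached to the same point satisfy a slightly deformed anticommutation relation. The triples are the progressions $f+g,\ f+2g,\ f+3g$ with $g$ irreducible of degree larger than one. Their graphs are pairwise disjoint.

Each $s_{(f,i)}$ is realized as a normalized sum of real Pauli matrices, following Speicher's central limit theorem \cite{Speicher92}. This reproduces the moments of the deformed model but need not reproduce its norms. We therefore suppress an exceptional part of the input space, using the damping method of Shou and Gorshkov \cite{SG}.

\subsection{Overview of the methods}

As in \cite{LW}, the two-copy estimate is a direct calculation in finite dimension, and the one-copy estimate is transferred from an infinite-dimensional limit.

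\subsubsection*{Two copies}
Two random triples share an operator $x_f$ with probability about $9/n$. The sender has two maximally entangled states, on which all the operators $x_f\otimes x_f$ equal $+1$ and $-1$ respectively. Whenever the triples share an operator, the receiver measures it on both outputs and learns one bit. Two uses thus carry about $9\log2/n$ nats. Decoding through a shared observable, measured separately on the two outputs, also appears in \cite{CLW2}.

\subsubsection*{One copy}
We show that the deficit of one use is at most about $3/n$, so that the comparison is between $9\log2$ and $6$. This estimate is the main new part of the paper. Three kinds of input have to be controlled.

First, an input may bias many of the $x_f$ slightly. The deformation is small enough that the expectations $r_f$ of the $x_f$ satisfy $\sum_fr_f^2\le\kappa$, with $\kappa$ close to $2$. Small biases therefore contribute about $(3/n)\sum_fr_f^2/2$, which is at most about $3/n$.

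Second, an input may bias a few of the $x_f$ strongly. The preceding inequality would allow two of them to be deterministic, and this would destroy the violation. Two different graphs meet in few points, so any two of the $x_f$ nearly anticommute in norm. We deduce that large biases count twice in the sum of squares.

Third, an input may bias products such as $x_fx_{f'}$. If all the $x_f$ anticommuted exactly, a state could fix about $n/2$ such products at once. The deformation yields an inequality of Haagerup type, which makes the total contribution of products $o(1/n)$. Such inequalities originate in \cite{Haagerup}; see \cite{Bozejko} for deformed Fock spaces and \cite{Collins} for their use in the additivity problem.

Majorana operators also produce nonadditivity in fermionic Shannon theory \cite{Salek}. Our channels act on ordinary Hilbert spaces, with ordinary tensor products and no superselection rule.

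\subsection{Discussions and organization}

The following points are not settled by Theorem~\ref{thm:main}.
\begin{itemize}
\item \textbf{Size and gap.} Our input and our classical register are far larger than those of \cite{Fang,CLW2}, and our absolute gap is far smaller; see Section~\ref{sec:numbers}. We do not know how short the classical register accompanying one qubit can be.
\item \textbf{Dependence on the input.} Our classical register consists of a uniform label, which is independent of the input, and one bit that depends on the input. We do not know whether this bit can be removed from Corollary~\ref{cor:main}.
\item \textbf{Optimal ratio and regularization.} We do not claim that $3\log2$ is the best ratio for one qubit. We also make no claim about additivity of the regularized quantity $C$.
\end{itemize}
Section~\ref{sec:prelim} collects the background. Section~\ref{sec:channel} defines the undamped channel and its limit, and proves the two-copy estimate. Section~\ref{sec:onecopy} proves the one-copy estimate, transfers it to finite dimension, and completes the proof.

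\section{Preliminaries}\label{sec:prelim}

We write $\tr$ for the normalized trace on matrices, $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm of a vector, and $\{x,y\}=xy+yx$. An \emph{involution} is a self-adjoint unitary.

\subsection{Channels and output bodies}

Let $\mc B\subseteq M_d$ be an algebra of block-diagonal matrices, and let $\Gamma:\mc B\to B(\mc H)$ be unital and completely positive. The channel dual to $\Gamma$ sends a state $\omega$ on $B(\mc H)$ to the density matrix $\sigma\in\mc B$ determined by $\Tr(\sigma A)=\omega(\Gamma(A))$ for $A\in\mc B$. We allow all states, normal or not. The set $\mc O_\Gamma$ of outputs is then compact and convex, and
\[
\max_{\sigma\in\mc O_\Gamma}\Tr(\sigma A)=\lambda_{\max}(\Gamma(A)),\qquad A=A^*\in\mc B,
\]
where $\lambda_{\max}$ denotes the top of the spectrum. For two such maps on $\mc B$, trace-norm duality and the minimax theorem give
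\begin{equation}\label{eq:duality}
\max_{\sigma\in\mc O_\Gamma}\ \min_{\sigma'\in\mc O_{\Gamma'}}\|\sigma-\sigma'\|_1
=\max_{A=A^*\in\mc B,\ \|A\|\le1}\big\{\lambda_{\max}(\Gamma(A))-\lambda_{\max}(\Gamma'(A))\big\}.
\end{equation}
This is the one-sided error used in \cite{LW}.

\subsection{Clifford algebras}

Put $h=2m+1$. Choose pairwise anticommuting Pauli strings $\sigma_1,\dots,\sigma_h$ on $m$ qubits, for instance by the Jordan--Wigner construction. Define
\[
\mc C:=M_{2^m}\oplus M_{2^m},\qquad e_a:=\sigma_a\oplus(-\sigma_a).
\]
The algebra $\mc C$ describes $m$ qubits and one classical bit. For $I\subseteq\{1,\dots,h\}$, let $e_I$ be the ordered product of the $e_a$ with $a\in I$, multiplied by $\mathrm i$ if this is needed to make it self-adjoint.

If $I$ is nonempty and proper, then $e_I$ anticommutes with some $e_b$, so $\tr e_I=0$. If $I$ is the full set, the traces of the two blocks cancel because $h$ is odd. The $2^h$ involutions $e_I$ are therefore an orthonormal basis of $\mc C$ with respect to $\tr$. Consequently, any $h$ pairwise anticommuting involutions $y_1,\dots,y_h$ determine a unital $*$-homomorphism on $\mc C$ with $e_a\mapsto y_a$.

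\subsection{Deformed anticommutation relations}

We use the following special case of the Fock representation for mixed commutation relations.

\begin{theorem}[Speicher \cite{Speicher93}; Bo\.zejko--Speicher \cite{BS94}]\label{thm:fock}
Let $\Theta$ be a finite set, and let $q_{uv}=q_{vu}\in[-1,1]$ for $u,v\in\Theta$, with $q_{uu}=-1$. There are a Hilbert space $\mc H$, a unit vector $\Omega$, and bounded operators $(a_u)_{u\in\Theta}$ such that
\begin{equation}\label{eq:q}
a_ua_v^*=\mathbf 1_{u=v}+q_{uv}\,a_v^*a_u,\qquad a_u\Omega=0,
\end{equation}
and the vectors $a_{u_1}^*\cdots a_{u_r}^*\Omega$, $r\ge0$, span a dense subspace.
\end{theorem}

Put $s_u:=a_u+a_u^*$. Moving annihilators to the right by \eqref{eq:q} gives the Wick formula
\begin{equation}\label{eq:wick}
\ip{\Omega}{s_{u_1}\cdots s_{u_r}\Omega}
=\sum_{\mc P}\ \prod_{\substack{\{i,j\},\{i',j'\}\in\mc P\\ i<i'<j<j'}}q_{u_iu_{i'}} .
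\end{equation}
The sum is over the pair partitions $\mc P$ of $\{1,\dots,r\}$ such that $u_i=u_j$ for every $\{i,j\}\in\mc P$.

Suppose that $q_{uv}=-1$, where $u=v$ is allowed, and let $z=\{a_u,a_v\}$. Two applications of \eqref{eq:q} give
\[
za_w^*=\mathbf 1_{v=w}(1+q_{uw})a_u+\mathbf 1_{u=w}(1+q_{vw})a_v+q_{uw}q_{vw}a_w^*z=q_{uw}q_{vw}a_w^*z .
\]
Since $z\Omega=0$, it follows that $z=0$. Hence
\begin{equation}\label{eq:exact}
s_u^2=1,\qquad \{s_u,s_v\}=0\quad\text{if }u\ne v\text{ and }q_{uv}=-1.
\end{equation}

\section{The finite-dimensional channel and its Fock limit}\label{sec:channel}

Fix $m\ge1$, a prime $k\ge3$, and a prime $p>h=2m+1$. Put
\[
\delta:=\frac2k,\qquad \kappa:=\frac4{2-\delta}=\frac{2k}{k-1},\qquad D:=2h+1 .
\]

\subsection{The signed permutations and their channel}

Let $\mc F$ be the set of polynomials over $\mb F_p$ of degree at most $D$. Let $\mc G\subseteq\mc F$ be the set of monic irreducible polynomials of degree $D$. The standard count of irreducible polynomials gives
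\begin{equation}\label{eq:counts}
n:=|\mc F|=p^{D+1},\qquad
\Delta:=|\mc G|\ge\frac{p^D-2p^{D/2}}D\ge\frac{p^D}{2D}.
\end{equation}
The set of \emph{labels} is $\Lambda:=\mc F\times\mc G$. For $\lambda=(f,g)\in\Lambda$ and $1\le a\le h$, write $\lambda(a):=f+ag$. The labels have the following properties.
\begin{itemize}
\item[(L1)] If $\lambda$ is uniform on $\Lambda$, then each $\lambda(a)$ is uniform on $\mc F$.
\item[(L2)] For fixed $a\ne b$, the map $\lambda\mapsto(\lambda(a),\lambda(b))$ is injective.
\item[(L3)] For $a\neq b$, the polynomials $\lambda(a)$ and $\lambda(b)$ differ at every point of $\mb F_p$.
\end{itemize}
The last two hold because $a-b$ is invertible modulo $p$ and $g$ has no root.

Put $\Theta:=\mc F\times\mb F_p$. The \emph{cell} of $u=(f,i)$ is the point $c(u):=(i,f(i))\in\mb F_p^2$.

For an integer $R\ge1$, take one input qubit for each element of $\Theta\times\mb F_k^R$, and order these elements lexicographically. The input dimension is $N=2^{npk^R}$. Call two indices $(u,t)$ and $(v,t')$ \emph{linked} if
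\[
u\ne v,\qquad c(u)=c(v),\qquad\text{and}\qquad t\cdot t'=0\ \text{ in }\mb F_k.
\]
Let $\mathsf X_\alpha$ and $\mathsf Z_\alpha$ be the Pauli matrices on qubit $\alpha$, and define
\[
\gamma_\alpha:=\mathsf X_\alpha\prod_{\substack{\beta<\alpha\\ \beta\text{ not linked to }\alpha}}\mathsf Z_\beta,
\qquad U:=\prod_\alpha\mathsf Z_\alpha .
\]
The $\gamma_\alpha$ are real symmetric signed permutation matrices. Two different ones commute if their indices are linked, and anticommute otherwise. All of them anticommute with $U$. Set
\[
s_{u,R}:=k^{-R/2}\sum_{t\in\mb F_k^R}\gamma_{(u,t)},\qquad
x_{f,R}:=p^{-1/2}\sum_{i\in\mb F_p}s_{(f,i),R}.
\]
The matrices $\gamma_\alpha$ occurring in $x_{f,R}$ anticommute pairwise, so $x_{f,R}$ is a real involution. By (L3), the involutions $x_{\lambda(1),R},\dots,x_{\lambda(h),R}$ anticommute pairwise. They determine a $*$-homomorphism $\pi_{\lambda,R}:\mc C\to M_N$ with $\pi_{\lambda,R}(e_a)=x_{\lambda(a),R}$.

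The output algebra is
\[
\mc B:=\bigoplus_{\lambda\in\Lambda}\mc C\subseteq M_d,\qquad d=2^{m+1}n\Delta .
\]
It describes $m$ qubits and a classical register with $2n\Delta$ values, and it does not depend on $R$. Define
\begin{equation}\label{eq:GammaR}
\Gamma_R\Big(\bigoplus_\lambda A_\lambda\Big):=\frac1{n\Delta}\sum_{\lambda\in\Lambda}\pi_{\lambda,R}(A_\lambda).
\end{equation}
This map is unital and completely positive. We denote its dual channel by $\Psi_R$.

A product of the $\gamma_\alpha$ in which some index occurs an odd number of times flips the corresponding qubit, so it has trace zero. In particular, $\tr\pi_{\lambda,R}(e_I)=0$ for $I\ne\emptyset$. Therefore
\begin{equation}\label{eq:tracepres}
\tr\Gamma_R(A)=\tr A,\qquad A\in\mc B .
\end{equation}

\subsection{Comparison with the infinite-dimensional channel}

Apply Theorem~\ref{thm:fock} with
\[
q_{uv}:=\begin{cases}-1+\delta,&u\ne v\text{ and }c(u)=c(v),\\ -1,&\text{otherwise},\end{cases}
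\]
and put $x_f:=p^{-1/2}\sum_is_{(f,i)}$. By \eqref{eq:exact} and (L3), each $x_f$ is an involution, and $x_{\lambda(1)},\dots,x_{\lambda(h)}$ anticommute pairwise. Let $\pi_\lambda:\mc C\to B(\mc H)$ be the $*$-homomorphism with $\pi_\lambda(e_a)=x_{\lambda(a)}$. Define $\Gamma_\infty$ by \eqref{eq:GammaR}, with $\pi_\lambda$ in place of $\pi_{\lambda,R}$.

The next lemma is Speicher's central limit theorem \cite{Speicher92,Speicher93}, with inner products over $\mb F_k$ in place of random signs.

\begin{lemma}[Convergence of moments]\label{lem:moments}
For all $u_1,\dots,u_r\in\Theta$,
\[
\lim_{R\to\infty}\tr(s_{u_1,R}\cdots s_{u_r,R})=\ip{\Omega}{s_{u_1}\cdots s_{u_r}\Omega}.
\]
Consequently, $\tr\big(\Gamma_R(A)^\nu\big)\to\ip{\Omega}{\Gamma_\infty(A)^\nu\Omega}$ for every $A\in\mc B$ and every integer $\nu\ge1$.
\end{lemma}

\begin{proof}
The trace equals
\[
k^{-Rr/2}\sum_{t_1,\dots,t_r}\tr\big(\gamma_{(u_1,t_1)}\cdots\gamma_{(u_r,t_r)}\big).
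\]
A term vanishes unless every index occurs an even number of times. Thus both sides of the claim vanish for odd $r$. Let $r=2j$. The terms with fewer than $j$ distinct vectors among $t_1,\dots,t_r$ contribute $O(k^{-R})$ in total.

Each remaining nonzero term is specified by a pair partition $\mc P$ as in \eqref{eq:wick} and by distinct vectors $w_1,\dots,w_j\in\mb F_k^R$, one for each pair. Its trace is the product of the commutation signs over all crossings of $\mc P$. With a further error $O(k^{-R})$, we may average this product over independent uniform vectors $w_1,\dots,w_j$.

If $w_1,\dots,w_{b-1}$ are linearly independent, then $(w_a\cdot w_b)_{a<b}$ is conditionally uniform on $\mb F_k^{b-1}$. Linear independence holds with probability tending to one. The inner products $(w_a\cdot w_b)_{a<b}$ therefore converge in law to independent uniform elements of $\mb F_k$.

Consider a crossing of two pairs that carry $u$ and $v$. If $u\ne v$ and $c(u)=c(v)$, its sign is $+1$ exactly when the corresponding inner product is zero, so its limiting mean is $-1+2/k$. Otherwise its sign is $-1$. In both cases the limiting mean is $q_{uv}$, and we obtain \eqref{eq:wick}. The last assertion holds because $\Gamma_R(A)$ and $\Gamma_\infty(A)$ are given by the same polynomial, evaluated at $(s_{u,R})_u$ and at $(s_u)_u$.
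\end{proof}

\subsection{The finite-dimensional Bell-state phenomenon}

Define
\[
|\psi_0\rangle:=N^{-1/2}\sum_{j=1}^N|j\rangle\otimes|j\rangle,\qquad |\psi_1\rangle:=(U\otimes 1)|\psi_0\rangle,
\]
and write $\psi_0,\psi_1$ for the corresponding density matrices. Put
\begin{equation}\label{eq:G}
G:=\Big(h^2-\frac{h^4}{\Delta}\Big)\log2 .
\end{equation}

\begin{proposition}[Two-copy estimate]\label{prop:two}
For every $R\ge1$, the outputs $\rho_z:=(\Psi_R\otimes\Psi_R)(\psi_z)$, $z\in\{0,1\}$, satisfy
\[
2\log d-H(\rho_0)\ge\frac Gn,\qquad
H\Big(\frac{\rho_0+\rho_1}2\Big)-\frac{H(\rho_0)+H(\rho_1)}2\ge\frac Gn .
\]
\end{proposition}

\begin{proof}
The two labels $\lambda,\lambda'$ are independent and uniform. Let $\theta$ be the probability that $\lambda(a)=\lambda'(b)$ for some $a$ and $b$. By (L1), each of these $h^2$ events has probability $1/n$. Two different events with the same $b$ are disjoint by (L3). By (L2), two events with different $b$ together determine $\lambda'$ from $\lambda$, so their intersection has probability at most $1/(n\Delta)$. Bonferroni's inequality gives
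\[
\theta\ge\frac{h^2}n-\frac{h^4}{n\Delta},\qquad\text{that is,}\qquad \theta\log2\ge\frac Gn .
\]

Since $x_{f,R}$ is a real involution that anticommutes with $U$,
\[
(x_{f,R}\otimes x_{f,R})|\psi_z\rangle=(-1)^z|\psi_z\rangle .
\]
Suppose that $\lambda(a)=\lambda'(b)$. The block of $\rho_z$ with labels $(\lambda,\lambda')$ is then supported in the $(-1)^z$-eigenspace of $e_a\otimes e_b$. This eigenspace has half the dimension of the block. Hence $2\log d-H(\rho_0)\ge\theta\log2$.

For such labels, measuring $e_a$ on the first output and $e_b$ on the second reveals $z$. For all other labels, declare an erasure. When $z$ is uniform, the mutual information of this measurement is $\theta\log2$. The Holevo bound gives the second inequality.
\end{proof}

\section{The one-copy estimate and finite-dimensional nonadditivity}\label{sec:onecopy}

The first two subsections concern the operators on the Fock space $\mc H$. We return to matrices in Section~\ref{sec:damping}.

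\subsection{Operator inequalities in the limit}

\begin{lemma}[One cell]\label{lem:cell}
Let $c\in\mb F_p^2$ and $\Theta_c:=\{u\in\Theta:c(u)=c\}$. For every real vector $\xi=(\xi_u)_{u\in\Theta_c}$,
\[
\Big\|\sum_{u\in\Theta_c}\xi_us_u\Big\|^2\le\kappa|\xi|^2,
\qquad\text{and}\qquad
\Big\|\sum_{u\in\Theta_c}a_u^*a_u\Big\|\le\frac1\delta .
\]
\end{lemma}

\begin{proof}
All sums are over $\Theta_c$, on which $q_{uv}=-(1-\delta)-\delta\mathbf 1_{u=v}$. Put $a=\sum_u\xi_ua_u$. By \eqref{eq:q},
\[
aa^*+(1-\delta)a^*a=|\xi|^2-\delta\sum_u\xi_u^2a_u^*a_u\le|\xi|^2 .
\]
For a unit vector $\phi$, the number $|\ip{\phi}{a\phi}|$ is at most $\|a\phi\|$ and at most $\|a^*\phi\|$. Thus $(2-\delta)|\ip{\phi}{a\phi}|^2\le|\xi|^2$, and so $\ip{\phi}{(a+a^*)\phi}^2\le\kappa|\xi|^2$. This proves the first bound.

Let $L=\|\sum_ua_u^*a_u\|$. This is the squared norm of the row operator $(\phi_u)_u\mapsto\sum_ua_u^*\phi_u$. By \eqref{eq:q} and the Cauchy--Schwarz inequality,
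\begin{align*}
\Big\|\sum_ua_u^*\phi_u\Big\|^2
&=\sum_u\|\phi_u\|^2-(1-\delta)\sum_{u,v}\ip{a_v\phi_u}{a_u\phi_v}-\delta\sum_u\|a_u\phi_u\|^2\\
&\le\sum_u\|\phi_u\|^2+(1-\delta)\sum_{u,v}\|a_v\phi_u\|^2
\le\big(1+(1-\delta)L\big)\sum_u\|\phi_u\|^2 .
\end{align*}
Hence $L\le1+(1-\delta)L$. Since $L$ is finite, $L\le1/\delta$.
\end{proof}

The next lemma treats small and large biases of the $x_f$ together.

\begin{lemma}[Single operators]\label{lem:linear}
Let $\omega$ be a state on $B(\mc H)$, and put $r_f:=\omega(x_f)$. Then $\sum_fr_f^2\le\kappa$, and
\begin{equation}\label{eq:linear}
\sum_{f\in\mc F}\Big(\frac{r_f^2}2+\frac{r_f^4}3\Big)
\le\frac\kappa2\,\big(1+p^{-1/2}\big)\big(1+2\kappa\sqrt D\,p^{-1/4}\big).
\end{equation}
\end{lemma}

\begin{proof}
For $\xi\in\mb R^{\mc F}$, put $x(\xi)=\sum_f\xi_fx_f$. For a cell $c=(i,y)$, let $\xi^c$ be the restriction of $\xi$ to $\{f:f(i)=y\}$, and put $s_c(\xi)=\sum_{f:f(i)=y}\xi_fs_{(f,i)}$. Then $x(\xi)=p^{-1/2}\sum_cs_c(\xi)$, and the summands anticommute pairwise. Each graph passes through $p$ cells, so Lemma~\ref{lem:cell} gives
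\begin{equation}\label{eq:ball}
x(\xi)^2=\frac1p\sum_cs_c(\xi)^2\le\frac\kappa p\sum_c|\xi^c|^2=\kappa|\xi|^2 .
\end{equation}
Taking $\xi=r$ and using $\omega(x(r))^2\le\omega(x(r)^2)$, we obtain $|r|^2\le\kappa$.

Next let $\zeta\in\mb R^{\mc F}$ satisfy $\zeta_f=0$. Only the cells on the graph of $f$ contribute to the anticommutator
\[
\{x_f,x(\zeta)\}=\frac1p\sum_{i\in\mb F_p}\big\{s_{(f,i)},\,s_{(i,f(i))}(\zeta)\big\}.
\]
A polynomial $f'\ne f$ agrees with $f$ at no more than $D$ points, so $\sum_i|\zeta^{(i,f(i))}|^2\le D|\zeta|^2$. Lemma~\ref{lem:cell} and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{eq:anti}
\|\{x_f,x(\zeta)\}\|\le\frac{2\sqrt\kappa}p\sum_i|\zeta^{(i,f(i))}|\le2\sqrt{\frac{\kappa D}p}\,|\zeta| .
\end{equation}

Let $S=\{f:|r_f|>p^{-1/4}\}$. Then $|S|\le\kappa\sqrt p$. Choose $\xi_f=r_f$ for $f\in S$ and $\xi_f=r_f/\kappa$ for $f\notin S$, and put
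\[
E:=\sum_{f\in S}r_f^2+\frac1\kappa\sum_{f\notin S}r_f^2 .
\]
Thus $\omega(x(\xi))=E$ and $|\xi|^2\le E$. Enumerate $S$ as $f_1,\dots,f_\ell$. Let $\xi_{(j)}$ be obtained from $\xi$ by setting the coordinates $f_1,\dots,f_j$ to zero. Removing one coordinate at a time and using $x_f^2=1$, we get
\[
x(\xi)^2=\sum_{j=1}^\ell\xi_{f_j}^2+x(\xi_{(\ell)})^2+\sum_{j=1}^\ell\xi_{f_j}\{x_{f_j},x(\xi_{(j)})\}.
\]
By \eqref{eq:ball}, the first two terms together are at most $E$. By \eqref{eq:anti}, the last term has norm at most
\[
2\sqrt{\kappa D/p}\,\sqrt{|S|}\,|\xi|^2\le2\kappa\sqrt D\,p^{-1/4}E .
\]
Since $E^2\le\omega(x(\xi)^2)$, it follows that $E\le1+2\kappa\sqrt D\,p^{-1/4}$.

Finally, $|r_f|\le1$ and $\kappa\ge2$. The left side of \eqref{eq:linear} is therefore at most
\[
\frac56\sum_{f\in S}r_f^2+\frac{1+p^{-1/2}}2\sum_{f\notin S}r_f^2\le\frac\kappa2\big(1+p^{-1/2}\big)E .
\qedhere
\]
\end{proof}

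\begin{lemma}[Products]\label{lem:products}
For every state $\omega$ on $B(\mc H)$ and every $I\subseteq\{1,\dots,h\}$ with $|I|\ge2$,
\[
\sum_{\lambda\in\Lambda}\omega\big(\pi_\lambda(e_I)\big)^2\le(2kp^2)^{|I|}.
\]
\end{lemma}

\begin{proof}
Write $x_f=b_f+b_f^*$, where $b_f=p^{-1/2}\sum_ia_{(f,i)}$. The Cauchy--Schwarz inequality gives $b_f^*b_f\le\sum_ia_{(f,i)}^*a_{(f,i)}$. There are $p^2$ cells, so by Lemma~\ref{lem:cell},
\[
\sum_fb_f^*b_f\le K:=p^2/\delta .
\]
For a tuple $\mathbf f\in\mc F^j$, put $b_{\mathbf f}=b_{f_1}\cdots b_{f_j}$. Iterating the last inequality gives $\sum_{\mathbf f\in\mc F^j}b_{\mathbf f}^*b_{\mathbf f}\le K^j$ for all $j\ge0$. Hence
\begin{equation}\label{eq:normal}
\sum_{\mathbf f\in\mc F^j}\sum_{\mathbf f'\in\mc F^{j'}}|\omega(b_{\mathbf f}^*b_{\mathbf f'})|^2
\le\sum_{\mathbf f,\mathbf f'}\omega(b_{\mathbf f}^*b_{\mathbf f})\,\omega(b_{\mathbf f'}^*b_{\mathbf f'})\le K^{j+j'} .
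\end{equation}

Expand $\prod_{a\in I}x_{\lambda(a)}$ into $2^{|I|}$ terms, according to which factors carry an adjoint. By (L3) and \eqref{eq:q}, the operator $b_{\lambda(a)}$ anticommutes with $b_{\lambda(a')}^*$ whenever $a\ne a'$. Each term thus has the form $\pm b_{\mathbf f}^*b_{\mathbf f'}$, where $(\mathbf f,\mathbf f')$ lists $(\lambda(a))_{a\in I}$ in an order that depends only on the choice of adjoints. By (L2), different labels give different lists.

By \eqref{eq:normal}, the expectation of each of the $2^{|I|}$ terms, as a function of $\lambda$, has norm at most $K^{|I|/2}$ in $\ell_2(\Lambda)$. The triangle inequality bounds the sum in the statement by $(4K)^{|I|}=(2kp^2)^{|I|}$.
\end{proof}

\subsection{The entropy of the limiting outputs}

\begin{lemma}[One label]\label{lem:entropy}
Let $X=\sum_{I\ne\emptyset}y_Ie_I\in\mc C$, with $y_I\in[-1,1]$ and $1+X\ge0$. Put $\varrho=\sum_{|I|=1}y_I^2$. Then
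\[
\tr\big((1+X)\log(1+X)\big)\le\frac\varrho2+\frac{\varrho^2}3+4^{h+1}\sum_{|I|\ge2}y_I^2 .
\]
\end{lemma}

\begin{proof}
For $x>-1$, Taylor's formula gives
\[
(1+x)\log(1+x)=x+\frac{x^2}2-\frac{x^3}6+\frac{x^4}3\int_0^1\frac{(1-t)^3}{(1+tx)^3}\,dt
\le x+\frac{x^2}2-\frac{x^3}6+\frac{x^4}3 .
\]
The inequality extends to $x=-1$ by continuity, and we apply it to $X$.

Write $X=Y+W$, where $Y$ collects the terms with $|I|=1$. Then $Y^2=\varrho$ and $\tr Y=\tr W=\tr(YW)=0$. Thus $\tr X=0$ and $\tr X^2=\varrho+\tr W^2$. Moreover,
\[
\tr Y^3=\tr(Y^2W)=\tr(Y^3W)=0,\qquad\tr Y^4=\varrho^2 .
\]
This accounts for all words in $X^3$ and $X^4$ that contain at most one factor $W$. There remain $4$ words in $X^3$ and $11$ words in $X^4$. Since $\|Y\|,\|W\|\le2^h$, H\"older's inequality bounds the moduli of their traces by $2^h\tr W^2$ and $4^h\tr W^2$ respectively. The total coefficient of $\tr W^2=\sum_{|I|\ge2}y_I^2$ is at most
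\[
\frac12+\frac46\,2^h+\frac{11}3\,4^h\le4^{h+1},
\]
because $h\ge3$.
\end{proof}

Define
\begin{equation}\label{eq:B}
B:=\frac{h\kappa}2\big(1+p^{-1/2}\big)\big(1+2\kappa\sqrt D\,p^{-1/4}\big)+\frac{h^2\kappa^2+4(16kp^2)^h}\Delta .
\end{equation}

\begin{proposition}[One-copy estimate]\label{prop:one}
Every $\sigma\in\mc O_{\Gamma_\infty}$ satisfies $\log d-H(\sigma)\le B/n$.
\end{proposition}

\begin{proof}
Let $\sigma$ be the output of a state $\omega$. Since the $e_I$ are an orthonormal basis of $\mc C$,
\[
\sigma=\frac1d\bigoplus_\lambda(1+X_\lambda),\qquad X_\lambda=\sum_{I\ne\emptyset}\omega(\pi_\lambda(e_I))\,e_I .
\]
With $\lambda$ uniform on $\Lambda$, this gives
\[
\log d-H(\sigma)=\mb E_\lambda\tr\big((1+X_\lambda)\log(1+X_\lambda)\big).
\]
We apply Lemma~\ref{lem:entropy} to each $X_\lambda$. Here $\varrho_\lambda=\sum_ar_{\lambda(a)}^2$, where $r_f=\omega(x_f)$. By (L1), (L2) and the bound $\sum_fr_f^2\le\kappa$,
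\[
\mb E\,\varrho_\lambda=\frac hn\sum_fr_f^2,\qquad
\mb E\,\varrho_\lambda^2=\frac hn\sum_fr_f^4+\sum_{a\ne b}\mb E\,r_{\lambda(a)}^2r_{\lambda(b)}^2
\le\frac hn\sum_fr_f^4+\frac{h^2\kappa^2}{n\Delta}.
\]
By Lemma~\ref{lem:products},
\[
4^{h+1}\sum_{|I|\ge2}\mb E\,\omega(\pi_\lambda(e_I))^2\le\frac{4^{h+1}2^h(2kp^2)^h}{n\Delta}=\frac{4(16kp^2)^h}{n\Delta}.
\]
Adding these contributions and using \eqref{eq:linear} proves the claim.
\end{proof}

\subsection{Deterministic finite-dimensional approximation}\label{sec:damping}

We now use the damping construction of Shou and Gorshkov \cite{SG}. We normalize each test operator by its own moment, so that the definition requires no knowledge of the limiting norms.

Fix $\eta\in(0,1)\cap\mb Q$. Choose a finite $\eta$-net $\mc N$, in operator norm, of $\{A\in\mc B:1\le A\le2\}$, consisting of elements of this set with entries in $\mb Q(\mathrm i)$. Choose an integer $\nu\ge1$ with
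\[
(1+\eta^{-1})\,|\mc N|\,(1+\eta)^{-\nu}\le\eta^2 .
\]
Neither choice depends on $R$. For $A\in\mc N$, put $\beta_A:=(1+\eta)\big(\tr\Gamma_R(A)^\nu\big)^{1/\nu}$, and define
\[
Z:=(1+\eta^{-1})\sum_{A\in\mc N}\Big(\frac{\Gamma_R(A)}{\beta_A}\Big)^\nu,\qquad F:=(1+Z)^{-1}.
\]
Then $Z\ge0$, $0<F\le1$, and $\tr Z\le\eta^2$. Our channel is
\begin{equation}\label{eq:Phi}
\Phi_R(\rho):=\Psi_R(F\rho F)+\Tr\big((1-F^2)\rho\big)\,\frac{I_d}d .
\end{equation}
Both summands are completely positive, and their sum preserves the trace. All outputs lie in $\mc B$, and the label is still uniform for every input. The dual map is
\[
\widetilde\Gamma_R(A)=\tr A+F\big(\Gamma_R(A)-\tr A\big)F .
\]

\begin{proposition}[Effect of the damping]\label{prop:damping}
\leavevmode
\begin{enumerate}
\item For all sufficiently large $R$, every output of $\Phi_R$ is within $10\eta$ of $\mc O_{\Gamma_\infty}$ in trace norm.
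\item For every $R$ and $z\in\{0,1\}$, one has $\|(\Phi_R\otimes\Phi_R)(\psi_z)-(\Psi_R\otimes\Psi_R)(\psi_z)\|_1\le8\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $A\in\mc N$, and write $\tau=\tr A$ and $\beta=\beta_A$. By \eqref{eq:tracepres} and Jensen's inequality, $\tau\le\beta/(1+\eta)$. Hence $\beta\le(1+\eta^{-1})(\beta-\tau)$. Since $y\le1+y^\nu$ for $y\ge0$,
\[
\Gamma_R(A)-\tau\le\beta-\tau+\beta\big(\Gamma_R(A)/\beta\big)^\nu\le(\beta-\tau)(1+Z).
\]
Multiplying by $F$ on both sides gives $\widetilde\Gamma_R(A)\le\tau+(\beta-\tau)F\le\beta$.

We have $1\le\Gamma_\infty(A)\le2$. By Lemma~\ref{lem:moments},
\[
\lim_{R\to\infty}\beta_A=(1+\eta)\ip{\Omega}{\Gamma_\infty(A)^\nu\Omega}^{1/\nu}\le\lambda_{\max}(\Gamma_\infty(A))+2\eta .
\]
The net is finite. For all large $R$, the difference
\[
\lambda_{\max}(\widetilde\Gamma_R(A))-\lambda_{\max}(\Gamma_\infty(A))
\]
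is therefore at most $3\eta$ on $\mc N$. This difference is $2$-Lipschitz in $A$, so it is at most $5\eta$ whenever $1\le A\le2$. If $A$ is self-adjoint with $\|A\|\le1$, we apply this bound to $(A+3)/2$ and find that the difference at $A$ is at most $10\eta$. Now use \eqref{eq:duality}.

(2) Both marginals of $\psi_z$ are maximally mixed, and $(1-F)^2\le1-F\le Z$. The vector $|\psi'\rangle=(F\otimes F)|\psi_z\rangle$ thus satisfies
\[
\big\||\psi'\rangle-|\psi_z\rangle\big\|\le2\big(\tr(1-F)^2\big)^{1/2}\le2\eta .
\]
With $\psi'=|\psi'\rangle\langle\psi'|$, it follows that $\|\psi'-\psi_z\|_1\le4\eta$ and $1-\Tr\psi'\le4\eta$. By \eqref{eq:Phi}, the state $(\Phi_R\otimes\Phi_R)(\psi_z)$ equals $(\Psi_R\otimes\Psi_R)(\psi')$ plus a positive matrix of trace $1-\Tr\psi'$. The claim follows because channels contract the trace norm.
\end{proof}

\begin{theorem}[Finite-dimensional estimates]\label{thm:finite}
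Fix $m,k,p$ as in Section~\ref{sec:channel}, and let $\varepsilon'>0$. If $\eta$ is sufficiently small, then for all sufficiently large $R$,
\[
\chi_{\max}(\Phi_R)\le\Def(\Phi_R)\le\frac{B+\varepsilon'}n,\qquad
\min\big\{\chi_{\max}(\Phi_R\otimes\Phi_R),\ \Def(\Phi_R\otimes\Phi_R)\big\}\ge\frac{G-\varepsilon'}n .
\]
\end{theorem}

\begin{proof}
The numbers $d$ and $n$ depend on neither $\eta$ nor $R$. The entropy is uniformly continuous on density matrices of dimension $d$ and of dimension $d^2$. Choose $\eta$ so that a change of at most $10\eta$ in trace norm changes the entropy by at most $\varepsilon'/(2n)$ in both dimensions. The first claim then follows from Propositions~\ref{prop:one} and~\ref{prop:damping}(1). The second follows from Propositions~\ref{prop:two} and~\ref{prop:damping}(2), applied to the input $\psi_0$ and to the uniform ensemble on $\{\psi_0,\psi_1\}$.
\end{proof}

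\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$, and let $p\to\infty$ through the primes. By \eqref{eq:counts}, we have $\Delta\ge p^{2h+1}/(2D)$. Therefore \eqref{eq:G} and \eqref{eq:B} give
\[
G\longrightarrow h^2\log2,\qquad B\longrightarrow\frac{hk}{k-1},\qquad
\frac GB\longrightarrow\Big(1-\frac1k\Big)h\log2 .
\]
Choose first $k$, then $p$, and then $\varepsilon'$, so that
\[
\frac{G-\varepsilon'}{B+\varepsilon'}\ge h\log2-\varepsilon>0 .
\]
Theorem~\ref{thm:finite} yields \eqref{eq:main} for $\Phi=\Phi_R$ and all large $R$. It also gives $\chi_{\max}(\Phi_R\otimes\Phi_R)>0$. Hence $\Phi_R$ is not constant, and $\chi_{\max}(\Phi_R)>0$.

The data $k,p,\eta,\mc N,\nu$ are fixed once $m$ and $\varepsilon$ are given. The definition of $Z$ involves only the numbers $\beta_A^\nu$, so every matrix in \eqref{eq:Phi} has entries in the fixed field $\mb Q(\mathrm i,\sqrt k,\sqrt p)$. There are $\log_2N$ matrices $\gamma_\alpha$. Once these have been summed, the computation of $F$ and of $\widetilde\Gamma_R$ on a basis of $\mc B$ takes a fixed number of sums, products and traces of $N\times N$ matrices, and one inversion. It can be carried out exactly in time polynomial in $N$.
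\end{proof}

\subsection{Numerical scale of the construction}\label{sec:numbers}

For one output qubit, $h=3$ and $D=7$. Take the primes $k=101$ and $p=2^{61}-1$. Then $\kappa=2.02$ and $n=p^8$, and
\[
\frac{h\kappa}2=3.03,\qquad 2\kappa\sqrt D\,p^{-1/4}<4\times10^{-4},\qquad
\frac{h^2\kappa^2+4(16kp^2)^h}\Delta<10^{-6}.
\]
Thus $B<3.032$ and $G>6.238$. For small $\eta$ and large $R$, Theorem~\ref{thm:finite} gives
\[
\chi_{\max}(\Phi_R)\le\frac{3.04}{p^8},\qquad
\chi_{\max}(\Phi_R\otimes\Phi_R)\ge\frac{6.23}{p^8},\qquad
2\MOE(\Phi_R)-\MOE(\Phi_R\otimes\Phi_R)\ge\frac{0.15}{p^8}.
\]
The relative gain in rate exceeds two percent, while the absolute gap that we prove is of order $10^{-148}$. The classical register has $2n\Delta\le2p^{15}$ values, so it fits in $916$ bits. We have not estimated the least admissible $R$, and the construction is not of practical size.

\end{document}
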